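# A common short proof for four classes of facets of the clique partitioning polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clique partitioning polytope $\mathcal P_n$, $n\ge 3$, is the convex hull of the incidence vectors of the partitions of an $n$-element set. Grötschel and Wakabayashi (1990) determined which 2-partition, 2-chorded cycle and 2-chorded path inequalities define facets of $\mathcal P_n$. They also stated that 2-chorded even wheels with a cycle of length at least 8 do so. We derive all four theorems, with their original hypotheses, from one argument. Validity follows from the fact that, in a triangle-free graph, the number of edges minus the number of pairs at distance two is at most the matching number. The facet property follows from one sign rule, obtained by merging two blocks of a partition. The proof is self-contained.

*Key words:* Polyhedral combinatorics, clique partitioning, facets, matchings.

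## 1. Introduction and notation

This paper gives a new proof of the main results of Grötschel and Wakabayashi [5], namely their Theorems 4.1, 5.1, 5.2 and 5.3. Section 2 recalls the problem and the earlier proofs. Section 3 collects general facts about the polytope. In Section 4 we develop the common argument and apply it to the 2-partition inequalities. Cycles, paths and wheels are treated in Section 5, and Section 6 comments on the scope of the proof.

We use only elementary graph theory and linear algebra. Let $K_n=(V_n,E_n)$ be the complete graph on $n\ge3$ nodes. The elements of $E_n$ are called *pairs*; the word *edge* is reserved for a given subgraph $G$ of $K_n$. For disjoint $X,Y\subseteq V_n$, let $E(X)$ be the set of pairs inside $X$, and let $[X:Y]$ be the set of pairs with one node in each set. For $a\in\mathbb R^{E_n}$ and $F\subseteq E_n$ put $a(F):=\sum_{e\in F}a_e$. We abbreviate $a(E(X))$ to $a(X)$.

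The subgraph of $G$ induced by $W\cap V(G)$ is denoted by $G[W]$. The *matching number* $\nu(G)$ is the largest size of a matching in $G$. Distances are measured in $G$, and two nodes of $G$ form a *far pair* if their distance is at least 3.

The classes of a partition $\Pi$ of $V_n$ are its *blocks*. The *incidence vector* of $\Pi$ has $x_{uv}=1$ if $u$ and $v$ lie in the same block, and $x_{uv}=0$ otherwise. Thus $a^{\mathrm T}x=\sum_{B\in\Pi}a(B)$. We regard a matching as the partition whose blocks are its edges and the uncovered single nodes.

## 2. The clique partitioning problem

The clique partitioning problem asks for a partition of $V_n$ whose incidence vector minimizes a given linear function. The convex hull of all incidence vectors is the *clique partitioning polytope* $\mathcal P_n$.

The four classes of inequalities considered here were introduced in [5] and handled there one at a time. Validity is obtained by summing and rounding, within an induction for 2-partitions and for paths. The facet property is proved by a separate computation of coefficients for each of the first three classes. For wheels that computation is omitted.

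Later work has mainly produced more general inequalities; see Deza, Grötschel and Laurent [3] and Oosten, Rutten and Spieksma [8]. Müller and Schulz [7] give cutting plane proofs of validity in a general framework. Irmai, Naumann and Andres [6] characterize the facets among the $q$-chorded cycle inequalities, and the case $q=2$ is another proof of the cycle theorem. It first classifies the tight partitions and then treats the chords according to their length.

Several of our ingredients are known. The facet criterion (3.1) is standard. Tight matchings, the merging of blocks and alternating signs already occur in the cycle proof of [5], and the last two also occur in [6]. The equation that excludes odd paths is taken from [5]. Theorem 3.3 was proved in [5] under an extra condition and in [1, 2, 3] in general. We include a proof, but claim no novelty for Section 3.

Our contribution is to derive all four classes from the matching bound of Lemma 4.1 and the sign rule (4.4). We do not know of an earlier treatment along these lines, although we have not examined the proofs in [1–4, 7, 8].

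## 3. The clique partitioning polytope

Let $a^{\mathrm T}x\le\alpha$, $a\ne0$, be valid for $\mathcal P_n$. A *root* is a partition that satisfies it with equality. We call $b\in\mathbb R^{E_n}$ *level* if $b^{\mathrm T}x$ has the same value at all roots. Since $\mathcal P_n$ contains the origin and the unit vectors, it has full dimension. So, provided that a root exists,

$$a^{\mathrm T}x\le\alpha\text{ defines a facet}\iff\text{every level vector is a multiple of }a.\tag{3.1}$$

**Lemma 3.1 (Merging).** *Let $b$ be level, and let $X,Y$ be distinct blocks of a root. If $a([X:Y])=0$, then $b([X:Y])=0$.*

**Proof.** Merging $X$ and $Y$ yields another root, and changes $b^{\mathrm T}x$ by $b([X:Y])$. □

The next lemma serves both to exclude facets and to lift them.

**Lemma 3.2.** *Let $a^{\mathrm T}x\le\alpha$ define a facet of $\mathcal P_n$, $n\ge3$. If $c\in\mathbb R^{V_n}$ sums to zero over every block of every root, then $c=0$.*

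**Proof.** Suppose $c\neq0$, and fix a node $v$. Summing $c$ over the block of $v$ shows that every root satisfies
$$\sum_{u\ne v}c_ux_{uv}=-c_v .$$
The coefficients on the left are not all zero, since otherwise $c_v=0$ too. By (3.1), $a$ is a multiple of this coefficient vector. So every pair in the support of $a$ contains $v$. As $v$ was arbitrary and $n\ge3$, we get $a=0$, a contradiction. □

**Theorem 3.3 (Lifting).** *An inequality that defines a facet of $\mathcal P_k$, $k\ge3$, also defines a facet of $\mathcal P_n$ for every $n>k$.*

**Proof.** It suffices to add one node $w$. Validity is clear. Let $b$ be level for the inequality on $\mathcal P_{k+1}$. Every old root, together with the block $\{w\}$, is a new root. Hence the restriction of $b$ to $E_k$ is a multiple of $a$. By Lemma 3.1, the numbers $c_v:=b_{vw}$ sum to zero over every block of every old root. By Lemma 3.2 they vanish. □

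Accordingly, when proving that an inequality defines a facet, we always assume that $V_n$ consists only of the nodes that occur in it.

## 4. Triangle-free graphs and 2-partition inequalities

Let $G$ be a triangle-free subgraph of $K_n$ with at least one edge. Define
$$a^G_{uv}:=\begin{cases}\phantom{-}1&\text{if $uv$ is an edge of $G$},\\ -1&\text{if $u$ and $v$ have distance 2 in $G$},\\ \phantom{-}0&\text{otherwise}.\end{cases}$$
The *inequality of $G$* is
$$(a^G)^{\mathrm T}x\le\nu(G).\tag{4.1}$$
If $G$ is bipartite with colour classes $S,T$, and $z$ is a node outside $G$, the *inequality of $G$ with hub $z$* is
$$(a^G)^{\mathrm T}x+\sum_{s\in S}x_{zs}-\sum_{t\in T}x_{zt}\le|S|.\tag{4.2}$$
We write $a$ for the coefficient vector of whichever of these is under discussion.

**Lemma 4.1.** *For every $W\subseteq V_n$ we have $a^G(W)\le\nu(G[W])$. The inequalities (4.1) and (4.2) are valid for $\mathcal P_n$.*

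**Proof.** Let $uv$ be an edge and $w$ a third node. If $w$ is adjacent to one of $u,v$, it has distance 2 from the other. Hence, in all cases,
$$a^G_{wu}+a^G_{wv}\le0.\tag{4.3}$$
If $W$ contains no edge, then $a^G(W)\le0$. If it contains an edge $uv$, put $W':=W\setminus\{u,v\}$. Then (4.3) and induction give
$$a^G(W)\le1+a^G(W')\le1+\nu(G[W'])\le\nu(G[W]).$$
Summing over the blocks of a partition proves (4.1).

For (4.2) it suffices to show that $a(B)\le|B\cap S|$ for every block $B$. If $z\notin B$, then $a(B)\le\nu(G[B])\le|B\cap S|$. If $z\in B$, then
$$a(B)\le\nu(G[B])+|B\cap S|-|B\cap T|\le|B\cap S|.\qquad\square$$

Every maximum matching of $G$ is a root of (4.1), and every matching of $G$ that covers $S$ is a root of (4.2).

**Corollary 4.2.** *If $G$ is bipartite and has a perfect matching, then (4.1) does not define a facet of $\mathcal P_n$.*

**Proof.** In a root, the numbers $\nu(G[B])$ add up to $|V(G)|/2$, by Lemma 4.1. So each $G[B]$ has a perfect matching. Apply Lemma 3.2 with $c$ equal to $1$ on one colour class, $-1$ on the other, and $0$ outside $G$. □

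The facet proofs rest on the case of equality in (4.3). We say that $b$ obeys the *sign rule* if, for every edge $uv$ of $G$ and every third node $w$,
$$a_{wu}+a_{wv}=0\quad\Longrightarrow\quad b_{wu}+b_{wv}=0.\tag{4.4}$$

**Lemma 4.3.** *Let $G$ be connected, and let $b$ obey the sign rule.*

(a) *There is a $\lambda\in\mathbb R$ with $b_e=\lambda a_e$ for all pairs $e$ at distance 1 or 2.*

(b) *If $G$ is a path, or a cycle of length $k\ge7$, then $|b_e|$ is the same for all far pairs $e$. If $G$ is an odd cycle, then $b$ vanishes on all far pairs.*

**Proof.** (a) For adjacent edges $uv$ and $vw$, the rule gives $b_{uv}=-b_{uw}=b_{vw}$. The claim follows because $G$ is connected.

(b) Number the nodes consecutively, reading the numbers modulo $k$ on a cycle. The far pairs are given by the integers $i,j$ with $j-i\ge3$ and, on a cycle, $j-i\le k-3$. For these put
$$f(i,j):=(-1)^{j-i}b_{ij}.$$
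By the sign rule, $f$ does not change when $i$ or $j$ moves by one and the pair stays far. On a path, such moves take every far pair to the pair of endnodes. On a cycle, they take $(i,j)$ to $(i,i+3)$, and from there via $(i,i+4)$ to $(i+1,i+4)$. So $f$ is constant.

If $k$ is odd, then $f(i,j)=-f(j,i+k)$, and the constant is zero. A 5-cycle has no far pairs. □

**Lemma 4.4.** *Let $G$ be connected and bipartite with colour classes $S,T$, and let $V_n=V(G)\cup\{z\}$. Suppose that every edge lies in a matching that covers $S$. Then every level vector $b$ of (4.2) obeys the sign rule, and there is a $\lambda\in\mathbb R$ with $b_e=\lambda a_e$ for all pairs $e$ that are not far.*

**Proof.** Let $M$ be a matching that covers $S$, and let $st\in M$ with $s\in S$. *Moving $s$ to the hub* replaces the blocks $\{s,t\},\{z\}$ by $\{s,z\},\{t\}$. This gives another root, so
$$b_{sz}=b_{st}.\tag{4.5}$$

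Now let $uv$ and $w$ satisfy the hypothesis of (4.4), and choose $M$ to contain $uv$. If $M$ does not cover $w$, apply Lemma 3.1 to $\{w\}$ and $\{u,v\}$. This settles in particular $w=z$, for which the hypothesis always holds.

Otherwise $w$ lies on an edge $st\in M$, and we move $s$ to the hub. If $w=t$, apply Lemma 3.1 to $\{t\}$ and $\{u,v\}$. If $w=s$, apply it to $\{s,z\}$ and $\{u,v\}$, and subtract the equation already obtained for $z$. This proves the sign rule.

Take $\lambda$ from Lemma 4.3(a). For every edge $st$, (4.5) gives $b_{zs}=\lambda$, and the sign rule gives $b_{zt}=-\lambda$. □

The first of the four theorems is now immediate.

**Theorem 4.5.** *Let $S,T\subseteq V_n$ be disjoint and nonempty, $n\ge3$. The 2-partition inequality*
$$x([S:T])-x(E(S))-x(E(T))\le\min\{|S|,|T|\}$$
*is valid for $\mathcal P_n$, and it is facet-defining exactly when $|S|\ne|T|$.*

**Proof.** This is (4.1) for the complete bipartite graph on $S,T$. So it is valid, and Corollary 4.2 applies if $|S|=|T|$.

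If $|S|<|T|$, choose $z\in T$. The inequality is then also (4.2) for the complete bipartite graph on $S$ and $T\setminus\{z\}$. Every edge of this graph lies in a matching that covers $S$, and there are no far pairs. Lemma 4.4 and (3.1) finish the proof. □

For $|S|=1$, $|T|=2$ this says that the triangle inequalities define facets. For $|S|=|T|=1$ it says that the bounds $x_e\le1$ do not.

## 5. Facets from 2-chorded cycles, paths and even wheels

We identify a path or cycle $Q$ with its edge set. We write $\bar Q$ for its set of *2-chords*, that is, the pairs at distance 2 in $Q$.

**Theorem 5.1.** *Let $C$ be a cycle in $K_n$ of length $k\ge5$. The 2-chorded cycle inequality*
$$x(C)-x(\bar C)\le\lfloor k/2\rfloor$$
*is valid for $\mathcal P_n$, and it is facet-defining exactly when $k$ is odd.*

**Proof.** This is (4.1) for $G=C$. So it is valid, and Corollary 4.2 applies if $k$ is even.

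Let $k$ be odd and $b$ level. By Lemma 4.3 and (3.1), we need only verify the sign rule. Given an edge $uv$, number the nodes $0,\dots,k-1$ along $C$ so that $u=0$ and $v=k-1$.

Let $w$ be odd. Then $w$ is either adjacent to one of $u,v$ or far from both, so $a_{wu}+a_{wv}=0$. The maximum matching that misses $w$ contains $uv$. Lemma 3.1, applied to $\{w\}$ and $\{u,v\}$, gives $b_{wu}+b_{wv}=0$.

Let $w\ne u,v$ be even, with $a_{wu}+a_{wv}=0$. The maximum matching that misses $k-2$ contains both $\{w-1,w\}$ and $\{u,v\}$. Apply Lemma 3.1 to these two blocks, and subtract the equation for the odd node $w-1$. □

For the last two classes, number the nodes of a path or even cycle consecutively, starting from $0$. Let $S$ be the set of odd nodes and $T$ the set of even nodes. Take a further node $z$, and put $R:=[\{z\}:S]$ and $\bar R:=[\{z\}:T]$. In [5] the nodes are numbered from 1, so the parities are reversed there.

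**Theorem 5.2.** *Let $P$ be a path in $K_n$ of length $\ell\ge2$, and let $z$ be a node not on $P$. The 2-chorded path inequality*
$$x(P\cup R)-x(\bar P\cup\bar R)\le\lfloor(\ell+1)/2\rfloor$$
*is valid for $\mathcal P_n$, and it is facet-defining exactly when $\ell$ is even.*

**Proof.** This is (4.2) for $G=P$, so it is valid.

Let $\ell$ be even and $b$ level. The matchings $M:=\{12,34,\dots\}$ and $\{01,23,\dots\}$ both cover $S$, and together they contain every edge. By Lemma 4.4, it remains to show that $b$ vanishes on the far pairs. There are none if $\ell=2$. Otherwise start from $M$ and move node $3$ to the hub. This gives a root with blocks $\{0\}$ and $\{4\}$. So $b_{04}=0$ by Lemma 3.1, and Lemma 4.3(b) does the rest.

Let $\ell$ be odd. Then the endnode $s:=\ell$ lies in $S$, and its only neighbour is $t:=\ell-1$. In a root, the block $B$ containing $s$ has $a(B)=|B\cap S|$, by the proof of Lemma 4.1. If $z\notin B$, then $G[B]$ has a matching that covers $B\cap S$, so $t\in B$. Thus $B$ contains $z$ or $t$, and every root satisfies
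$$x_{st}+x_{sz}-x_{tz}=1.$$
This level vector is not a multiple of $a$, so by (3.1) there is no facet. □

**Theorem 5.3.** *Let $C$ be a cycle in $K_n$ of even length $k\ge8$, and let $z$ be a node not on $C$. The 2-chorded even wheel inequality*
$$x(C\cup R)-x(\bar C\cup\bar R)\le k/2$$
*is valid and facet-defining for $\mathcal P_n$.*

**Proof.** This is (4.2) for $G=C$, so it is valid. Every edge lies in a perfect matching of $C$. By Lemmas 4.4 and 4.3(b), it suffices to show that a level vector $b$ vanishes on one far pair.

Start from the matching $\{12,34,\dots,\{k-1,0\}\}$, and move both $3$ and $k-1$ to the hub. These two nodes are far apart because $k\ge8$, so the result is a root. It has blocks $\{0\}$ and $\{4\}$, which also form a far pair. Lemma 3.1 gives $b_{04}=0$. □

## 6. Final remarks

All four validity statements came from the single inequality (4.3), without any rounding. All four facet statements came from its equality case (4.4). The classes differ only in the reason why the coefficients of far pairs vanish. A complete bipartite graph has no far pairs, an odd cycle forces a change of sign, and for a path or wheel one root exhibits a zero.

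We do not claim that (4.2) defines a facet for every graph allowed in Lemma 4.4. For the 6-cycle it is the sum of a 2-partition inequality, with sides of sizes 3 and 4, and three nonnegativity constraints. This explains the condition $k\ge8$ in Theorem 5.3.

The seven-node facet with coefficients $\pm2$ quoted in the final remarks of [5] lies outside the four classes and is not treated here. The same holds for the composition of facets studied in [4].
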